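\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsthm,amssymb,amsmath,mathrsfs}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\bD}{\bar{\mathscr{D}}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\lambda}
\newcommand{\vf}{\varphi}
\newcommand{\vp}{\varepsilon}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title[Risk Sensitive Optimization by Uniformization]{Risk Sensitive Portfolio
Optimization with Semi-Markov Regimes: A Short Proof by Uniformization}
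\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Das, Goswami and Rana studied finite horizon risk sensitive investment in a jump
diffusion market with finitely many age-dependent regimes. They showed that the
Hamilton-Jacobi-Bellman equation has exactly one classical solution of product
form, and that it is the value function. We give a short proof. Existence,
uniqueness, positivity and boundedness all follow from one estimate on the powers
of a positive integral operator, without any probability. Verification follows
from one martingale identity. As in the original work, the coefficients are
continuous, the interest rate is nonnegative, the diffusion is nondegenerate, the
jump measures are finite, and strategies are bounded, obey a convex constraint
and retain a fixed fraction of wealth at every jump. The transition rates need
only be continuous and may be unbounded. An optimal strategy is obtained when the
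constraint set is closed.
\end{abstract}

\maketitle

\noindent{\bf Key words:} risk sensitive criterion, semi-Markov switching, jump
diffusion, uniformization

\noindent{\bf AMSC:} 91G10, 93E20, 60K15, 45D05

\section{Introduction}

Portfolio selection became a mathematical subject with the mean-variance analysis
of Markowitz \cite{MA}. Merton \cite{ME} turned it into a problem of stochastic
control, whose value is described by a Hamilton-Jacobi-Bellman (HJB) equation.
The risk sensitive criterion (see \cite{BP}) draws on both views, since it
rewards the mean of the logarithm of wealth and penalizes its fluctuations. On a
finite horizon it amounts to minimizing $\EE[V_T^{-\theta/2}]$, where $V_T$ is
the terminal wealth and $\theta>0$ measures risk aversion.

Ghosh, Goswami and Kumar \cite{GGK} treated this criterion in a market modulated
by a semi-Markov process. Das, Goswami and Rana \cite{DGR} added jumps to the
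prices and let the coefficients depend on several independent age-dependent
processes in the sense of \cite{GS11}. Their main theorem
\cite[Theorems 3.1 and 3.4]{DGR} gives a unique classical solution of the form
$v^{-\theta/2}\psi(t,x,y)$, where $v$ is the wealth, $x$ lists the regimes and
$y$ their ages. Their verification theorem \cite[Theorem 3.12]{DGR} identifies it
with the value function. The proof conditions on which regime changes next, and
when. This gives a renewal equation whose kernel is built from conditional
holding time laws. One must then establish the regularity of that kernel, solve
the equation by contraction, and differentiate it. Uniqueness requires a separate
probabilistic argument leading back to the renewal equation. A similar scheme is
used for option pricing in \cite{GPS,DGP}.

Other methods are known for neighbouring problems. Bandini and Confortola
\cite{BC} study one semi-Markov process with a uniformly bounded jump rate. They
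write its backward equation in integral form along the lines on which time and
age grow together, note that well-posedness is easy for bounded data, and prove
an It\^o formula for the derivative along these lines. For risk sensitive control
of Markov chains, Ghosh and Saha \cite{GS14} use a contraction argument, and Guo,
Liu and Zhang \cite{GLZ} handle unbounded rates by means of weight functions.
Kallsen and Muhle-Karbe \cite{KM} show that a myopic strategy is optimal for
power utility when returns have conditionally independent increments, and they
express the value as an expected exponential. They consider neither additional
portfolio constraints nor the HJB equation.

In this paper we prove the three theorems of \cite{DGR} just cited, under the
hypotheses of Section 2, all of which are assumed in \cite{DGR}. The obstacle to
a direct iteration is that the rates may be unbounded in the age, while the
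solution has to be bounded. We work on compact sets which the dynamics cannot
leave. On each of them we add a constant $c$ to the non-local operator so that
all its coefficients become nonnegative. Integration along lines then gives a
positive operator $K$ with
\[
\frac{((c-\kappa)(T-t))^m}{m!}\le K^m1\le\frac{(c(T-t))^m}{m!},
\]
where $\kappa$ does not depend on the rates. The solution is
$\psi=e^{-c(T-t)}\sum_mK^m1$. The estimate proves convergence and uniqueness. On
summation $c$ cancels, so it also proves $e^{-\kappa(T-t)}\le\psi\le1$. Thus no
holding time law is computed, no kernel is differentiated, no weighted norm is
chosen, and neither a Feynman-Kac formula nor a maximum principle is needed.

The ingredients are classical, and our contribution is their combination. Adding
$c$ is Jensen's uniformization \cite{JE}, which is applied to the approximation
of semi-Markov processes in \cite{BMP}. Integration along lines and
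Lemma \ref{regime} are as in \cite{BC}. Our compact sets enlarge the triangle
$0\le y\le t$ of \cite[Section 4]{DGR}. The product form and the optimal
portfolio are those of \cite{DGR}. The verification is the usual martingale
optimality argument, written multiplicatively, and it obtains integrability by
the familiar device of doubling the parameter of an exponential martingale.

Section 2 sets up the market and the control problem. Section 3 solves the HJB
equation and proves the verification theorem. Section 4 gives two examples
concerning the hypotheses, and Section 5 concludes. Two lemmata, needed only for
verification, are proved in the Appendix.

\section{Model Description}

\subsection{Model parameters}
Fix $T>0$, $\theta>0$ and $\cX=\{1,\dots,k\}$, and write $^*$ for transposition.
The following data and assumptions are in force throughout.
\begin{itemize}
\item For $l=0,\dots,n$ and $i\ne j$ in $\cX$, the transition rate
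$\la^l_{ij}:[0,\infty)\to[0,\infty)$ is continuous.
\item The interest rate $r\ge0$, the growth rates $\mu^1,\dots,\mu^n$ and the
$n\times m_1$ volatility matrix $\sigma$ are continuous functions on
$[0,T]\times\cX^{n+1}$. We put $b:=(\mu^1-r,\dots,\mu^n-r)$ and
$a:=\sigma\sigma^*$.
\item There is $\delta_1>0$ with $\xi^*a(t,x)\xi\ge\delta_1\|\xi\|^2$ for all
$t,x,\xi$.
\item For $j=1,\dots,m_2$, $\nu_j$ is a finite Borel measure on $\RR$, and the
jump size $\eta_j=(\eta_{1j},\dots,\eta_{nj})^*:\RR\to(-1,\infty)^n$ is
measurable.
\end{itemize}
In \cite{DGR} the rates are also positive and $C^1$, and satisfy a divergence
and an irreducibility condition, while $\eta_{lj}$ and $\ln(1+\eta_{lj})$ are
square integrable. We do not use these conditions.

Let $\sD:=(0,T)\times\cX^{n+1}\times(0,\infty)^{n+1}$ and $\one:=(1,\dots,1)$,
and let $R^l_z$ replace the $l$-th coordinate of a vector by $z$. For a function
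$f$ on the closure $\bD$, define
\begin{align*}
D_{t,y}f(t,x,y)&:=\frac{d}{d\vp}\Big|_{\vp=0}f(t+\vp,x,y+\vp\one),\\
Qf(t,x,y)&:=\sum_{l=0}^n\sum_{j\ne x^l}\la^l_{x^lj}(y^l)
\big[f(t,R^l_jx,R^l_0y)-f(t,x,y)\big].
\end{align*}
We write $f\in\dom(D_{t,y})$ if $f$ is continuous on $\sD$ and $D_{t,y}f$ exists
and is continuous there.

\subsection{Asset price model}
Take a probability space with a filtration $\{\sF_t\}$ satisfying the usual
conditions. Relative to this filtration, let $W$ be an $m_1$-dimensional Brownian
motion, and let $N_1,\dots,N_{m_2}$ and $\wp^0,\dots,\wp^n$ be Poisson random
measures with intensities $dt\,\nu_j(dz)$ and $dt\,dz$ respectively, all mutually
independent. A tilde denotes compensation. The market starts at a time
$t_0\in[0,T]$ from an $\sF_{t_0}$-measurable state
$(X_{t_0},Y_{t_0})\in\cX^{n+1}\times[0,\infty)^{n+1}$, and all processes are
indexed by $[t_0,T]$.

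For each $l$ and each age $\bar y$, lay half-open intervals
$\Lambda^l_{ij}(\bar y)$ of lengths $\la^l_{ij}(\bar y)$, $i\ne j$, end to end
from the origin in a fixed order. The age $Y^l$ grows at unit speed and the
regime $X^l$ stays constant, except at atoms $(t,z)$ of $\wp^l$ with
$z\in\Lambda^l_{X^l_{t-}j}(Y^l_{t-})$ for some $j\ne X^l_{t-}$. At such an atom
$(X^l,Y^l)$ jumps to $(j,0)$. This is the pathwise description of
\cite[(2.1)--(2.2)]{DGR}. Since $Y^l\le Y^l_{t_0}+T$, only the atoms in a bounded
rectangle matter, so there are a.s.\ finitely many transitions. The prices obey
$dS^0_t=r(t,X_t)S^0_t\,dt$ and, for $l=1,\dots,n$,
\[
\frac{dS^l_t}{S^l_{t-}}=\mu^l(t,X_t)\,dt+\sum_{j=1}^{m_1}\sigma_{lj}(t,X_t)\,dW^j_t
+\sum_{j=1}^{m_2}\int_\RR\eta_{lj}(z)\,N_j(dt,dz).
\]

\begin{Lemma}\label{regime}
Let $f\in C(\bD)\cap\dom(D_{t,y})$, and suppose that $D_{t,y}f$ extends
continuously to $\bD$. Then
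\[
M^f_t:=f(t,X_t,Y_t)-f(t_0,X_{t_0},Y_{t_0})-\int_{t_0}^t(D_{t,y}f+Qf)(s,X_s,Y_s)\,ds
\]
is a local martingale of finite variation.
\end{Lemma}

\subsection{Portfolio value process}
Fix a convex set $\bA\subseteq\RR^n$ containing $0$, and $\delta\in(0,1]$. The
fractions of wealth held in the risky assets must lie in
\[
\bA_1:=\{u\in\bA\mid 1+u^*\eta_j(z)\ge\delta\text{ for all }j,z\},
\]
which is again convex and contains $0$.

\begin{Definition}
A strategy $u$ is \emph{admissible} if it is adapted, right continuous with left
limits, $\bA_1$-valued and bounded by a constant.
\end{Definition}

The wealth $V^u$ starts from a constant $V_{t_0}>0$ and satisfies
\[
\frac{dV^u_t}{V^u_{t-}}=\big(r(t,X_t)+b(t,X_t)u_t\big)dt+u_t^*\sigma(t,X_t)\,dW_t
+\sum_{j=1}^{m_2}\int_\RR u_{t-}^*\eta_j(z)\,N_j(dt,dz).
\]
The unique solution of this linear equation is a stochastic exponential. It is
positive, since each of its finitely many jumps multiplies it by at least
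$\delta$. For $u\in\bA_1$ put
\begin{align*}
g_\theta(t,x,u):={}&-\frac\theta2\big(r(t,x)+b(t,x)u\big)
+\frac\theta4\Big(1+\frac\theta2\Big)u^*a(t,x)u\\
&+\sum_{j=1}^{m_2}\int_\RR\big[(1+u^*\eta_j(z))^{-\theta/2}-1\big]\nu_j(dz).
\end{align*}
The integrands lie between $-1$ and $\delta^{-\theta/2}$, so $g_\theta$ is
bounded when $u$ ranges over a bounded subset of $\bA_1$.

\begin{Lemma}\label{wealth}
For every admissible $u$ and every $\theta>0$,
\[
L^\theta_t:=\Big(\frac{V^u_t}{V_{t_0}}\Big)^{-\theta/2}
\exp\Big(-\int_{t_0}^tg_\theta(s,X_s,u_s)\,ds\Big)
\]
is a local martingale, and $\sup_\tau\EE[(L^\theta_\tau)^2]<\infty$, where $\tau$
ranges over the stopping times with values in $[t_0,T]$.
\end{Lemma}

\subsection{Optimal control problem}
The investor maximizes $-\frac2\theta\ln\EE[(V^u_T)^{-\theta/2}]$. Let
$\EE_{t,x,y,v}$ denote expectation when $(X,Y,V^u)$ starts from $(x,y,v)$ at time
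$t$. The equivalent minimization problem has cost and value
\[
\tilde J^u_\theta(t,x,y,v):=\EE_{t,x,y,v}\big[(V^u_T)^{-\theta/2}\big],\qquad
\vf_\theta:=\inf_{u\text{ admissible}}\tilde J^u_\theta .
\]
Its HJB equation is
\begin{equation}\label{hjb}
\inf_{u\in\bA_1}\mathscr A^u\vf=0\ \text{ on }\sD\times(0,\infty),\qquad
\vf(T,x,y,v)=v^{-\theta/2},
\end{equation}
where $D_{t,y}$ and $Q$ act with $v$ held fixed and
\begin{align*}
\mathscr A^u\vf:={}&D_{t,y}\vf+Q\vf+(r+bu)\,v\,\partial_v\vf
+\tfrac12u^*au\,v^2\partial_v^2\vf\\
&+\sum_{j=1}^{m_2}\int_\RR\big[\vf\big(t,x,y,v(1+u^*\eta_j(z))\big)-\vf(t,x,y,v)\big]\nu_j(dz).
\end{align*}

\begin{Definition}
A \emph{classical solution} of \eqref{hjb} is a function $\vf$ satisfying it
pointwise, such that $\vf(\cdot,v)\in C(\bD)\cap\dom(D_{t,y})$ for each $v$ and,
for each $(t,x,y)\in\sD$, $\vf$ is $C^2$ in $v$ with $v^{\theta/2}\vf$ and
$v^{1+\theta/2}\partial_v\vf$ bounded in $v$.
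\end{Definition}

The problem involves values at $t=T$ and at $y^l=0$. As in
\cite[Theorem 3.4]{DGR}, these are taken by continuity on $\bD$, and the terminal
condition is imposed for all ages.

\section{Hamilton-Jacobi-Bellman Equation}

We seek solutions of the product form
\begin{equation}\label{prod}
\vf(t,x,y,v)=v^{-\theta/2}\psi(t,x,y),\qquad\psi\in C(\bD)\cap\dom(D_{t,y}).
\end{equation}
Every such function has the regularity required of a classical solution. No sign
or growth condition is imposed on $\psi$.

\begin{Theorem}\label{main}
Under the assumptions of Section 2, exactly one classical solution $\vf_M$ of
\eqref{hjb} has the form \eqref{prod}.
\end{Theorem}

For $\vf$ as in \eqref{prod}, direct substitution gives
\begin{equation}\label{subst}
\mathscr A^u\vf=v^{-\theta/2}\big(D_{t,y}\psi+Q\psi+g_\theta(t,x,u)\psi\big).
\end{equation}
Put $h_\theta(t,x):=\inf_{u\in\bA_1}g_\theta(t,x,u)$. At points where $\psi\ge0$,
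the problem \eqref{hjb} is therefore equivalent to
\begin{equation}\label{lin}
D_{t,y}\psi+Q\psi+h_\theta\psi=0,\qquad\psi(T,x,y)=1.
\end{equation}

\begin{Theorem}\label{linear}
Under the assumptions of Section 2, exactly one
$\psi\in C(\bD)\cap\dom(D_{t,y})$ solves \eqref{lin} on $\sD$. With
$\kappa:=\max|h_\theta|$, it satisfies
\begin{equation}\label{bounds}
e^{-\kappa(T-t)}\le\psi(t,x,y)\le1.
\end{equation}
In particular it is the unique classical solution in $C_b(\bD)$.
\end{Theorem}

These two theorems use only part (i) of the next proposition.

\begin{Proposition}\label{ham}
\begin{itemize}
\item[(i)] $h_\theta$ is finite, continuous and nonpositive.
\item[(ii)] For each $\vp>0$ there is $u^\vp:[0,T]\times\cX^{n+1}\to\bA_1$, a
right continuous step function of $t$, with
$g_\theta(t,x,u^\vp(t,x))\le h_\theta(t,x)+\vp$.
\item[(iii)] If $\bA$ is closed, then $g_\theta(t,x,\cdot)$ has a unique
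minimizer $u^\star(t,x)$ in $\bA_1$, and $u^\star$ is continuous.
\end{itemize}
\end{Proposition}

\begin{proof}
(i) We have $g_\theta(t,x,0)=-\frac\theta2r(t,x)\le0$. Since
$u^*au\ge\delta_1\|u\|^2$, there is a constant $C$ such that $g_\theta>0$
whenever $\|u\|>C$. So the infimum may be taken over
$\bA_2:=\{u\in\bA_1\mid\|u\|\le C\}$, where $g_\theta$ is bounded. The jump term
does not depend on $t$. Hence the functions $g_\theta(\cdot,x,u)$, $u\in\bA_2$,
have a common modulus of continuity, and their infimum inherits it.

(ii) Divide $[0,T]$ into finitely many left-closed intervals on which these
functions, and hence $h_\theta(\cdot,x)$, oscillate by at most $\vp/3$. On each
interval use an $\vp/3$-minimizer in $\bA_2$ for the left endpoint.

(iii) Now $\bA_2$ is compact and convex. The function $g_\theta$ is jointly
continuous by bounded convergence. It is strictly convex in $u$, because $a$ is
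positive definite and $s\mapsto s^{-\theta/2}$ is convex. So there is exactly one
minimizer. If $t_m\to t$, every limit point of $u^\star(t_m,x)$ minimizes
$g_\theta(t,x,\cdot)$ and thus equals $u^\star(t,x)$.
\end{proof}

\subsection{Volterra integral equation}
For $t_1\in[0,T)$ and $\rho>0$ let
\[
G=G(t_1,\rho):=\{(t,x,y)\in\sD\mid t>t_1,\ y^l<\rho+t\text{ for all }l\}.
\]
Its closure $\bar G$ is compact. If $(t,x,y)\in\bar G$, then $\bar G$ also
contains the points $(t,R^l_jx,R^l_0y)$ and the segment $(s,x,y+(s-t)\one)$,
$t\le s\le T$. With
\[
c:=\kappa+\max_{\bar G}\sum_{l=0}^n\sum_{j\ne x^l}\la^l_{x^lj}(y^l),
\]
we may therefore define bounded linear operators on $C(\bar G)$ by
\[
Bf:=Qf+(h_\theta+c)f,\qquad
Kf(t,x,y):=\int_t^T(Bf)(s,x,y+(s-t)\one)\,ds.
\]

\begin{Proposition}\label{volterra}
The equation $w=1+Kw$ has exactly one solution in $C(\bar G)$, and
$e^{(c-\kappa)(T-t)}\le w\le e^{c(T-t)}$.
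\end{Proposition}

\begin{proof}
By the choice of $c$, every value of $f$ enters $Bf$ with a nonnegative
coefficient. Hence $K$ preserves order. If $f\ge0$ depends on $t$ alone, then
$Qf=0$, so $(c-\kappa)f\le Bf\le cf$. Induction on $m$ now gives
\begin{equation}\label{key}
\frac{((c-\kappa)(T-t))^m}{m!}\le K^m1\le\frac{(c(T-t))^m}{m!}.
\end{equation}
Thus $w:=\sum_{m\ge0}K^m1$ converges uniformly, solves the equation and obeys the
stated bounds. The difference $d$ of two solutions satisfies
$|d|=|K^md|\le\|d\|_\infty K^m1\to0$.
\end{proof}

\subsection{The linear first order equation}

\begin{Proposition}\label{local}
Exactly one $\psi\in C(\bar G)$ solves \eqref{lin} on $G$, and it satisfies
\eqref{bounds} on $\bar G$.
\end{Proposition}

\begin{proof}
In terms of $w:=e^{c(T-t)}\psi$, the problem reads $D_{t,y}w=-Bw$ on $G$, with
$w=1$ at $t=T$. Integrating along segments gives $w=1+Kw$ on $G$, and on $\bar G$
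by continuity. Conversely, let $w=1+Kw$. Then $w=1$ at $t=T$, and for
$(t,x,y)\in G$ and small $|\vp|$,
\[
w(t+\vp,x,y+\vp\one)=1+\int_{t+\vp}^T(Bw)(s,x,y+(s-t)\one)\,ds.
\]
The integrand is continuous and does not involve $\vp$, so $D_{t,y}w=-Bw$. The
claim is therefore Proposition \ref{volterra}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{linear}]
The sets $\bar G(0,\rho)$ increase with $\rho$, and every bounded subset of $\bD$
lies in one of them. By uniqueness, the solutions on these sets extend one
another. They define a solution $\psi\in C(\bD)$ satisfying \eqref{bounds}, and
$D_{t,y}\psi=-Q\psi-h_\theta\psi$ is continuous. Any other continuous solution
agrees with $\psi$ on every $\bar G(0,\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The function $\psi$ of Theorem \ref{linear} is positive, so
$\vf_M:=v^{-\theta/2}\psi$ solves \eqref{hjb} by \eqref{subst}. Let
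$v^{-\theta/2}\chi$ be any solution of the form \eqref{prod}. It suffices to show
that $\chi>0$, for then $\chi$ solves \eqref{lin} and equals $\psi$. Otherwise
the compact set $\{\chi\le0\}\cap\bar G(0,\rho)$ is nonempty for some $\rho$.
Choose a point of it with the largest time coordinate $t_1$. The terminal
condition forces $t_1<T$. On $G(t_1,\rho)$ the function $\chi$ is positive, and
so it solves \eqref{lin} there. By Proposition \ref{local},
$\chi\ge e^{-\kappa T}$ on $\bar G(t_1,\rho)$. This set contains the chosen
point, a contradiction.
\end{proof}

\subsection{Optimal portfolio and verification theorem}
For an admissible $u$, the process
\[
\gamma^u_s:=g_\theta(s,X_s,u_s)-h_\theta(s,X_s)
\]
is bounded and nonnegative. It accounts exactly for the loss caused by using $u$.

\begin{Proposition}\label{identity}
For every admissible $u$ and $t\in[t_0,T]$, almost surely
\begin{equation}\label{id}
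\vf_M(t,X_t,Y_t,V^u_t)
=\EE\Big[(V^u_T)^{-\theta/2}\exp\Big(-\int_t^T\gamma^u_s\,ds\Big)\,\Big|\,\sF_t\Big].
\end{equation}
\end{Proposition}

\begin{proof}
Let $H_t:=\exp\int_{t_0}^th_\theta(s,X_s)\,ds$ and
$\Psi_t:=H_t\,\psi(t,X_t,Y_t)\in(0,1]$. By \eqref{lin}, Lemma \ref{regime}
applies to $\psi$ and $d\Psi=H\,dM^\psi$. So $\Psi$ is a local martingale of
finite variation. It jumps only at atoms of the $\wp^l$, whereas $L^\theta$ jumps
only at atoms of the $N_j$. By independence these a.s.\ occur at different times,
whence $[L^\theta,\Psi]=\sum\Delta L^\theta\Delta\Psi=0$. Therefore
\[
L^\theta_t\Psi_t=V_{t_0}^{\theta/2}\,\vf_M(t,X_t,Y_t,V^u_t)
\exp\Big(-\int_{t_0}^t\gamma^u_s\,ds\Big)
\]
is a local martingale. By Lemma \ref{wealth} its values at stopping times are
bounded in $L^2$, hence uniformly integrable. So it is a martingale, and
\eqref{id} follows.
\end{proof}

\begin{Theorem}\label{verif}
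Under the assumptions of Section 2, $\vf_\theta=\vf_M$. The infimum defining
$\vf_\theta$ is unchanged if it is restricted to admissible feedback strategies
$u_s=\tilde u(s,X_s)$. If $\bA$ is closed, then $u^\star(s,X_s)$ is admissible
and optimal.
\end{Theorem}

\begin{proof}
Start the market from $(x,y,v)$ at $t_0=t$. Since $\gamma^u\ge0$, \eqref{id}
gives $\vf_M\le\tilde J^u_\theta$ for every admissible $u$. The strategy
$u_s=u^\vp(s,X_s)$ is admissible and has $\gamma^u\le\vp$, so for it \eqref{id}
gives $\tilde J^u_\theta\le e^{\vp T}\vf_M$. Let $\vp\downarrow0$. If $\bA$ is
closed, $u_s=u^\star(s,X_s)$ is admissible by Proposition \ref{ham}(iii). It has
$\gamma^u=0$, so $\tilde J^u_\theta=\vf_M$.
\end{proof}

The optimal risk sensitive value at time $0$ is thus
$\ln v-\frac2\theta\ln\psi(0,x,y)$.

\begin{Remark}
In \cite{DGR} the investor observes only $W$, $X$ and the $N_j$. This smaller
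class of strategies contains our feedback strategies, so Theorem \ref{verif}
holds for it too. One may also read the cost as a conditional expectation given
$(X_t,Y_t,V^u_t)$ in a market started at time $0$. The same inequalities then
hold almost surely, by \eqref{id} and the tower property.
\end{Remark}

\section{Examples}

The first example shows why we work on compact sets.

\begin{Example}
Let $k=2$ and $\la^l_{ij}(\bar y)=1+\bar y$. These rates satisfy the hypotheses
of \cite{DGR}. The linear part of the renewal operator in
\cite[Proposition 3.7]{DGR} sends the constant $1$ to the function
\[
(t,x,y)\mapsto
\EE_{t,x,y,v}\Big[1_{\{\tau\le T-t\}}\exp\int_t^{t+\tau}h_\theta(s,x)\,ds\Big],
\]
where $\tau$ is the waiting time for the next transition. Since
$P(\tau>s)\le e^{-sy^0}$, this function tends to $1$ as $y^0\to\infty$, for each
$t<T$. So that operator is not a strict contraction in the supremum norm of
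$C_b(\bD)$, and the renewal approach also needs a further step for such rates.
Proposition \ref{volterra} applies as it stands, with
$c=\kappa+(n+1)(1+\rho+T)$.
\end{Example}

The second example shows that closedness of $\bA$, which is used tacitly in
\cite[Proposition 3.6]{DGR}, cannot be dropped from the last assertion of
Theorem \ref{verif}.

\begin{Example}
Let $n=1$, $\eta_j=0$, $a=1$, $b=2+\theta$ and $\bA=(-1,1)$. Then
$g_\theta(t,x,\cdot)$ is a convex parabola with vertex at $u=2$, so it has no
minimizer in $\bA_1=\bA$. Hence $\gamma^u>0$ for every admissible $u$. By
\eqref{id}, $\tilde J^u_\theta>\vf_M=\vf_\theta$ whenever $t<T$, and no strategy
is optimal.
\end{Example}

\section{Conclusion}

The well-posedness theorem of \cite{DGR} rests on three facts. Ages grow no
faster than time, the operator $Q$ has nonnegative rates and annihilates
functions of time alone, and $h_\theta$ is continuous and nonpositive. The first
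fact makes the problem compact, and the other two give \eqref{key}. The
verification theorem then reduces to the identity \eqref{id}. As in
\cite[Theorem 3.1]{DGR}, our uniqueness statement concerns solutions of product
form. We have not revisited the comparison with other solutions in
\cite[Proposition 3.13]{DGR} or the numerical experiments of that paper.

\appendix
\section{Proof of Lemmata}

Besides It\^o's formula we use the compensation formula
\cite[Chapter II, \S1]{JS}: if $\Pi$ is a Poisson random measure with intensity
$ds\,\nu(dz)$, and $\Gamma$ is predictable with
$\EE\iint|\Gamma|\,\nu(dz)\,ds<\infty$, then the integral of $\Gamma$ against
$\tilde\Pi$ is a martingale of finite variation.

\begin{proof}[Proof of Lemma \ref{regime}]
Strictly between transitions, $(s,X_s,Y_s)$ moves along a segment in $\sD$, and
$f(s,X_s,Y_s)$ has derivative $D_{t,y}f(s,X_s,Y_s)$. The sum of its jumps up to
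time $t$ is $\sum_l\int_{(t_0,t]}\int_\RR\Gamma^l\,d\wp^l$, with the predictable
integrands
\[
\Gamma^l(s,z):=\sum_{j\ne X^l_{s-}}1_{\Lambda^l_{X^l_{s-}j}(Y^l_{s-})}(z)
\big[f(s,R^l_jX_{s-},R^l_0Y_{s-})-f(s,X_{s-},Y_{s-})\big].
\]
Since $\sum_l\int_\RR\Gamma^l(s,z)\,dz=Qf(s,X_{s-},Y_{s-})$, we obtain
$M^f_t=\sum_l\int_{(t_0,t]}\int_\RR\Gamma^l\,d\tilde\wp^l$. On the event
$\Omega_\rho:=\{\max_lY^l_{t_0}\le\rho\}\in\sF_{t_0}$ the path stays in a fixed
compact set, so $\int_\RR|\Gamma^l|\,dz$ is bounded by a constant there. Hence
$1_{\Omega_\rho}M^f$ is a martingale of finite variation. As $\rho\to\infty$,
these events increase to the whole sample space.
\end{proof}

\begin{proof}[Proof of Lemma \ref{wealth}]
By It\^o's formula and the definition of $g_\theta$,
\[
\frac{dL^\theta_t}{L^\theta_{t-}}=-\frac\theta2u_t^*\sigma(t,X_t)\,dW_t
+\sum_{j=1}^{m_2}\int_\RR\big[(1+u_{t-}^*\eta_j(z))^{-\theta/2}-1\big]\tilde N_j(dt,dz).
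\]
The integrands are bounded and the $\nu_j$ are finite. So $L^\theta$ is a
positive local martingale starting from $1$, and Fatou's lemma gives
$\EE[L^\theta_\tau]\le1$. The same is true with $2\theta$ in place of $\theta$.
As $u$ is bounded, there is a constant $C$, independent of $\tau$, such that
\[
(L^\theta_\tau)^2
=L^{2\theta}_\tau\exp\int_{t_0}^\tau(g_{2\theta}-2g_\theta)(s,X_s,u_s)\,ds
\le C\,L^{2\theta}_\tau .
\]
Thus $\EE[(L^\theta_\tau)^2]\le C$.
\end{proof}

\end{document}
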